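\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\qed}{\hspace*{\fill} $\Box$}
\newcommand{\eps}{\epsilon}

\title{How many queries does it take to cut\\ the whole cake with $\eps n$ victims?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the cake-cutting problem, each of $n$ players wants a portion worth at least $1/n$ in his/her own measure. Ito and Ueda proposed to give up on $\eps n$ players, called victims. They serve a few players with $o(n)$ queries and leave the others to a completion part that makes $\Omega(n)$ queries. We determine the randomized query complexity of the entire task. For $0<\eps\le 1/4$, $t\ge 1$ and large $n$, dividing the whole cake with at most $\eps n$ victims and failure probability at most $e^{-t}$ takes $\Theta(\min\{n,t/\eps^2\})$ expected queries. Thus constantly many queries suffice for fixed $\eps$ and $t$, and for fixed $t$ a sublinear number suffices exactly when $\omega(\sqrt n)$ victims are allowed. If a portion worth $(1-\gamma)/n$ is acceptable, where $\gamma\le 1/2$, then $\eps^2$ is replaced by $\eps\max\{\eps,\gamma\}$.

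These bounds are for the Robertson--Webb model in which portions may be disconnected and their endpoints need not be answers to queries. The number of intervals in our division depends on the valuations. We prove that this is unavoidable, and that for small $\eps$ and $\gamma$, constant $t$ and sublinear query complexity, our number of intervals is optimal among algorithms that consult as few players. If all endpoints must be answers to queries and all valuations have full support, the optimal number of players to consult is $\Theta(\min\{n,t/\eps\})$.
\end{abstract}

\section{Introduction}

\subsection{Does the completion part need linearly many queries?}

This paper gives matching upper and lower bounds on the number of queries needed to divide a cake so that all but $\eps n$ of the $n$ players are satisfied. The relaxation is due to Ito and Ueda~\cite{IU}, who call the unsatisfied players \emph{victims}. Their algorithms have two parts. The preassigning part serves $r=o(n)$ players with $o(n)$ queries. The completion part then questions every remaining player and serves all except the victims.

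Ito and Ueda regard a linear cost for the completion part as inevitable, because $\Omega(n)$ portions have to be handed out. This is true of the time needed to list the portions. However, the complexity measure in their paper is the number of queries, and it is less clear that a player must be questioned in order to be served. Hence we ask how far their results can be improved when the two parts are counted together.

It turns out that the dependence on $n$ can be removed altogether. If the cake is cut into thin enough slices and the slices are dealt at random, a player gets nearly the average share without being asked anything, and the shares of a few victims pay for the error. The only thing to be learned is how thin is thin enough. We learn it by putting $O(1/\eps)$ queries to each of $O(1/\eps)$ random players.

Most of the paper shows that nothing better is possible. One factor $1/\eps$ is expected, since an unusual group of $2\eps n$ players has to be noticed. The second factor has a different source. We construct instances that force an algorithm to spread many portions evenly over the cake, with a margin of only $O(\eps)$. Such a portion becomes unfair when a $\Theta(\eps)$ fraction of its owner's value is moved slightly, and it takes $\Omega(1/\eps)$ queries to that player to notice the move.

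\subsection{Definition of the problem}\label{sc:def}

The cake is $C=[0,1]$ and the set of players is $P=\{1,\ldots,n\}$. The \emph{valuation} $\mu_p$ of a player $p$ is a nonatomic Borel probability measure on $C$, and $(\mu_p)_{p\in P}$ is the \emph{profile}. A valuation has \emph{full support} if it is positive on all intervals of positive length. For $A\subseteq C$, $|A|$ denotes the length of $A$. An algorithm knows $n$ and accesses the profile through the Robertson--Webb queries~\cite{RW}, where $0\le a<b\le 1$:
\begin{itemize}
\item $\mbox{\sc Cut}([a,b],p,u)$ gives the least $x\in[a,b]$ with $\mu_p([a,x])=u$, or reports that there is none.
\item $\mbox{\sc Eval}([a,b],p)$ gives $\mu_p([a,b])$.
\end{itemize}
A player who receives a query is \emph{consulted}. Algorithms may draw random real numbers, and are assumed to be measurable and to stop with probability one. The output is a \emph{division}, that is, a family of disjoint portions $C_p$ ($p\in P$), each a finite union of intervals.

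As in~\cite{IU}, we charge only for queries. We put no restriction on the endpoints of the portions, which is also the convention of~\cite{CF,MS,Shah}. In the \emph{restricted model} of~\cite{WS}, all interior endpoints of queried intervals and of portions must be answers to earlier cut queries. There $\Omega(n)$ queries are trivially necessary, but it still makes sense to count the consulted players.

\begin{df}
Throughout the paper, $0<\eps\le 1/4$, $0\le\gamma\le 1/2$, $t\ge 1$, and
\[
\sigma:=\max\{\eps,\gamma\}.
\]
A player $p$ is a \emph{victim} if $\mu_p(C_p)<(1-\gamma)/n$. An \emph{$(\eps,\gamma)$-division} is a division with at most $\eps n$ victims. An \emph{$(\eps,\gamma,t)$-algorithm} outputs an $(\eps,\gamma)$-division with probability at least $1-e^{-t}$ on every profile. A division \emph{protects} a set $P_r$ of $r$ \emph{designated} players if $\mu_p(C_p)\ge 1/n$ for all $p\in P_r$.
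\end{df}

The setting of~\cite{IU} is $\gamma=0$, in which case $\sigma=\eps$.

\subsection{Previous work}

Without victims, the deterministic query complexity is $\Theta(n\log n)$~\cite{EvenPaz,EP11,CF}. Edmonds and Pruhs~\cite{EP06} found a randomized algorithm with $O(n)$ queries that gives everybody $\Omega(1/n)$. Recently, Shah~\cite[Theorem~1]{Shah} gave a randomized algorithm that makes $O(n)$ expected queries and always gives every player at least $1/n$, using $O(n)$ intervals in total. This is optimal for algorithms that never leave a victim. If portions must be connected, such algorithms need $\Omega(n\log n)$ expected queries~\cite{APT,Shah}. Ch\`eze~\cite{Cheze} showed that one player can stay unconsulted if he/she is allowed to choose a portion first.

The closest work is that of Ito and Ueda~\cite{IU}. With $\eps n$ victims and constant failure probability, they preassign portions to $r\le \eps n/127$ undesignated players with $O(r/\eps)$ queries, and to $r\le\eps e^{\sqrt{\ln n}/7}$ designated players with $\tilde O(r^2/\eps)$ queries. Their completion parts make $O(n\log n)$ and $O(rn\log(rn))$ queries, respectively. They ask for nontrivial lower bounds in their framework. Our lower bounds concern the total cost, not the preassigning part alone.

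Several of our tools are borrowed. It is folklore that finely interleaved portions are almost equal in any fixed measure with a density. Letting a player split the cake into many pieces of equal value is standard (see~\cite{BN}), and asking only for a random one of these pieces is an idea of Edmonds and Pruhs~\cite{EP06}. Hiding the value of an unconsulted player outside his/her portion is the usual proof of the linear lower bound (see~\cite[Proposition~6]{Shah}). Parts (i) and (iii) of Theorem~\ref{th:lower} are quantitative versions of that argument.

\subsection{Our results}

We begin with an observation that locates the difficulty.

\begin{pr}\label{pr:known}
Let $\eps n\ge 8$. If all valuations have densities bounded by a known number $K$, then an $(\eps,\gamma)$-division can be found with probability at least $1-e^{-t}$ without any query.
\end{pr}

In general no such $K$ is known, and densities need not exist. The first theorem handles all profiles.

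\begin{thm}\label{th:upper}
Let $\eps n\ge 8$, and let $P_r$ be any set of $0\le r\le \eps n/8$ players. There is an algorithm that makes $O(t/(\eps\sigma)+tr)$ nonadaptive cut queries to at most $\lceil 16(t+2)/\eps\rceil+r$ players and, with probability at least $1-e^{-t}$, outputs an $(\eps,\gamma)$-division that protects $P_r$.

The division is specified by $P_r$ and $O(k)$ real numbers, where $k=O(t+\log(r+1/\eps))$. If all valuations have densities at most $K$, which the algorithm need not know, then the division consists of $O(nKk/\sigma^2)$ intervals.
\end{thm}

For $r\ge 1/\eps$, this bound for the \emph{whole} division is no larger than the bounds of~\cite{IU} for the preassigning part. The price is that portions consist of many intervals. Our main result is the matching lower bound.

\begin{thm}\label{th:lower}
Let $n\ge 280$. Every $(\eps,\gamma,t)$-algorithm, adaptive or not, has the following properties.
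\begin{itemize}
\item[(i)] On some profile it consults $\Omega(\min\{n,t/\eps\})$ players in expectation. This holds even if it is required to work only for valuations with full support.
\item[(ii)] On some profile it makes $\Omega(\min\{n,t/(\eps\sigma)\})$ queries in expectation.
\item[(iii)] If on every profile it protects a given set $P_r$ with probability at least $1-e^{-t}$, then on some profile it consults at least $(1-1/e)r-1$ players in expectation.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:tight}
Let $n\ge 280$, and measure costs by their expectation on a worst-case profile.
\begin{itemize}
\item[(a)] The optimal number of queries of an $(\eps,\gamma,t)$-algorithm is $\Theta(\min\{n,t/(\eps\sigma)\})$.
\item[(b)] For $\gamma=0$ and $t=1$, if $r\le\eps n/8$ designated players must also be protected, it is $\Theta(\min\{n,r+1/\eps^2\})$.
\item[(c)] In the restricted model, for valuations with full support, the optimal number of consulted players is $\Theta(\min\{n,t/\eps\})$.
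\end{itemize}
\end{cor}

In particular, for $\gamma=0$ and fixed $t$, allowing $v\le n/4$ victims makes the query complexity $\Theta(\min\{n,(n/v)^2\})$. The first $\sqrt n$ victims save at most a constant factor.

The last theorem shows that the many intervals are necessary.

\begin{thm}\label{th:cuts}
There is an absolute constant $c>0$ with the following property. Let $K\ge 4$, $\eps n\ge 1/c$, and $\beta:=\max\{\sigma,q/n\}\le c$. Suppose that on every profile with densities at most $K$, an algorithm always consults at most $q$ players, always outputs at most $T$ intervals, and finds an $(\eps,\gamma)$-division with probability at least $1/2$. Then
\[
T\ \ge\ \frac{c\,nK\ln(1/\eps)}{\beta^2}.
\]
\end{thm}

For $t=1$ and $r=0$, the algorithm of Theorem~\ref{th:upper} consults $q\le 49/\eps$ players. If $1/(\eps\sigma)\le n$, then $\beta\le 49\sigma$ and $\eps n\ge1/\sigma$. Thus, in this range and for $\sigma\le c/49$, its $O(nK\log(1/\eps)/\sigma^2)$ intervals are optimal among algorithms that consult no more players, even those that know $K\ge4$. We have not tried to optimize any constant.

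\subsection{Organization}

Section~\ref{sc:deal} describes how slices are dealt and proves Proposition~\ref{pr:known}. Section~\ref{sc:upper} proves Theorem~\ref{th:upper}. Section~\ref{sc:lower} proves Theorem~\ref{th:lower} and Corollary~\ref{cor:tight}, and Section~\ref{sc:cuts} proves Theorem~\ref{th:cuts}. Section~\ref{sc:summary} concludes with open questions.

\section{Proof of Proposition~\ref{pr:known}}\label{sc:deal}

We allow designated players already here, for use in the next section. Assume $\eps n\ge 8$ and $r\le \eps n/8$. Let $k$ be the least even integer with $2^k\ge 32(r+1/\eps)e^{t+2}$, and put
\[
\alpha:=\frac{\sigma}{8},\qquad L:=\left\lceil\frac{32kn}{\alpha^2}\right\rceil,\qquad d:=\left\lfloor\frac{\eps n}{2}\right\rfloor,\qquad M:=n-d+r .
\]
We hand out \emph{tickets} $0,\ldots,M-1$ in the order of the players' indices. The last $d$ undesignated players get no ticket, the other undesignated players get one each, and the designated players get two each. Since $d\ge 3\eps n/8$, we have
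\begin{equation}\label{eq:M}
M\le(1-\eps/4)n .
\end{equation}

\noindent
\textbf{procedure} {\sc Deal}($h$)\\
\textbf{Input:} a real number $0<h\le 1$;\\
\textbf{begin}\\
1 \hspace{1em} $N:=\lceil 1/h\rceil$; let $S_1,\ldots,S_N$ (the \emph{slices}) partition $C$ into intervals of equal length;\\
2 \hspace{1em} Draw $\theta_0,\ldots,\theta_{k-1}$ independently and uniformly from $[0,1)$;\\
3 \hspace{1em} Let $f(i)$ denote the fractional part of $\theta_0+\theta_1 i+\cdots+\theta_{k-1}i^{k-1}$;\\
4 \hspace{1em} \textbf{output} the division that gives each $S_i$ to the holder of ticket $\lfloor Mf(i)\rfloor$;\\
\textbf{end.}\\

The output is specified by $P_r$, $N$ and $\theta_0,\ldots,\theta_{k-1}$. As with the usual polynomial construction over a finite field, the numbers $f(i)$ are uniform and $k$-wise independent. Indeed, the Vandermonde matrix of $k$ distinct integers is integral and nonsingular. It therefore defines a continuous surjective homomorphism of the torus $(\mathbb R/\mathbb Z)^k$, and such a map preserves the uniform distribution. We use the following tail bound.

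\begin{lm}[Bellare and Rompel {\cite[Lemma 2.3]{BR}}]\label{lm:BR}
Let $k\ge 4$ be even, let $X$ be a sum of $k$-wise independent random variables with values in $[0,1]$, and let $A>0$. Then
\[
\Pr[\,|X-E[X]|\ge A\,]\le 8\left(\frac{kE[X]+k^2}{A^2}\right)^{k/2}.
\]
\end{lm}

\begin{df}
A player $p$ is \emph{smooth for $h$} if there is a measure $\nu_p\le\mu_p$ such that $\nu_p(S_i)\le 2/L$ for every slice $S_i$ of $\mbox{\sc Deal}(h)$, and $\nu_p(C)\ge 1-\alpha$ if $p\notin P_r$, while $\nu_p(C)\ge 3/4$ if $p\in P_r$.
\end{df}

\begin{lm}\label{lm:deal}
Suppose that all designated players, and all but at most $\eps n/4$ of the others, are smooth for $h$. Then, with probability at least $1-e^{-t-2}$, $\mbox{\sc Deal}(h)$ outputs an $(\eps,\gamma)$-division that protects $P_r$.
\end{lm}

\noindent
{\em Proof}:
Let $p$ be a smooth player with $j\in\{1,2\}$ tickets. Call $p$ \emph{unlucky} if $\nu_p(C_p)<(1-\alpha)j\nu_p(C)/M$. The variable $X=(L/2)\nu_p(C_p)$ is a sum of $k$-wise independent variables in $[0,1]$, one for each slice. Since $\nu_p(C)\ge3/4$,
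\[
E[X]=\frac{Lj\nu_p(C)}{2M}\ge\frac{L}{4n}\ge\frac{8k}{\alpha^2}\ge k .
\]
By Lemma~\ref{lm:BR} with $A=\alpha E[X]$, the probability that $p$ is unlucky is at most
\[
8\left(\frac{2k}{\alpha^2E[X]}\right)^{k/2}\le 8\cdot 2^{-k}.
\]
By Markov's inequality, more than $\eps n/4$ players are unlucky with probability at most $32\cdot 2^{-k}/\eps$. Some designated player is unlucky with probability at most $8r\cdot2^{-k}$. The sum of these bounds is at most $e^{-t-2}$. Suppose that neither event occurs.

A designated player gets at least $(1-\alpha)\cdot 2\cdot(3/4)/M\ge 1/n$, since $\alpha\le 1/16$. By (\ref{eq:M}), an undesignated ticket holder who is smooth and not unlucky gets at least
\[
\frac{(1-\alpha)^2}{M}\ge\frac{1-\sigma/4}{(1-\eps/4)n}\ge\frac{1-\gamma}{n},
\]
where the last inequality holds both for $\sigma=\eps$ and for $\sigma=\gamma$. Hence there are at most $d+\eps n/4+\eps n/4\le\eps n$ victims.
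\qed\\

\noindent
{\em Proof of Proposition~\ref{pr:known}}:
Take $r=0$ and $h=1/(KL)$. Every player is smooth for $h$, with $\nu_p=\mu_p$, so Lemma~\ref{lm:deal} applies.
\qed

\section{Arbitrary valuations}\label{sc:upper}

\subsection{Algorithm for Theorem~\ref{th:upper}}

We keep the parameters of Section~\ref{sc:deal}. For a player $p$, let $y_{p,i}:=\mbox{\sc Cut}(C,p,i/L)$ for $0\le i\le L$. We call the intervals $[y_{p,i-1},y_{p,i}]$ the \emph{units} of $p$. Each has positive length and value $1/L$. To \emph{probe} $p$ is to choose one of the $L$ units uniformly at random and to find its length by two cut queries.

The algorithm makes the slices as thin as the shortest unit that it sees. There may be far shorter units that it misses, but for most players these carry little value.\\

\noindent
\textbf{procedure} {\sc ProbeAndDeal}($P,P_r,\eps,\gamma,t$)\\
\textbf{begin}\\
1 \hspace{1em} \textbf{for} $\lceil 16(t+2)/\eps\rceil$ rounds \textbf{do}\\
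2 \hspace{2em} Choose $p\in P$ uniformly at random and probe $p$ independently $\lceil 1/\alpha\rceil$ times;\\
3 \hspace{1em} \textbf{enddo}\\
4 \hspace{1em} \textbf{for all} $p\in P_r$ \textbf{do} probe $p$ independently $\lceil 4(t+2)\rceil$ times \textbf{enddo}\\
5 \hspace{1em} Let $h$ be the least length found in Lines 1--4;\\
6 \hspace{1em} \textbf{call} {\sc Deal}($h$)\\
\textbf{end.}

\subsection{Proof of Theorem~\ref{th:upper}}

Call a unit \emph{thin} if its length is less than the number $h$ of Line~5.

\begin{lm}\label{lm:probe}
With probability at least $1-2e^{-t-2}$, both of the following hold.
\begin{itemize}
\item[(i)] All but at most $\eps n/4$ players have at most $\alpha L$ thin units.
\item[(ii)] Every designated player has at most $L/4$ thin units.
\end{itemize}
\end{lm}

\noindent
{\em Proof}:
(i) Let $g_p$ be the $\lceil\alpha L\rceil$-th smallest of the lengths of the units of $p$. If $h\le g_p$, then $p$ has at most $\lceil\alpha L\rceil-1\le\alpha L$ thin units. A probe of $p$ returns a length at most $g_p$ with probability at least $\alpha$.

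Let $B$ consist of the $\lceil\eps n/8\rceil\le\eps n/4$ players with the smallest $g_p$, with ties broken by index. Call a round \emph{useful} if it chooses some $p\in B$ and finds a length at most $g_p$. After a useful round, $h\le g_{p'}$ for all $p'\notin B$. The rounds are independent, and each is useful with probability at least $(\eps/8)(1-1/e)\ge\eps/16$. Thus no round is useful with probability at most $e^{-t-2}$.

(ii) Assume $r\ge1$. Let $g'_p$ be the $\lceil L/4\rceil$-th smallest unit length of $p$, and let $p^*$ minimize $g'_p$ over $P_r$. It suffices that one probe of $p^*$ in Line~4 returns a length at most $g'_{p^*}$. This fails with probability at most $(3/4)^{4(t+2)}\le e^{-t-2}$.
\qed\\

\noindent
{\em Proof of Theorem~\ref{th:upper}}:
Let $\nu_p$ be the restriction of $\mu_p$ to the units of $p$ that are not thin. A slice has length at most $h$. If it overlapped three such units in positive length, it would contain the middle one and parts of the other two, and so would be longer than $h$. Hence $\nu_p(S_i)\le 2/L$ for every slice.

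Therefore the conclusion of Lemma~\ref{lm:probe} implies the hypothesis of Lemma~\ref{lm:deal}. The random numbers of {\sc Deal} are independent of $h$, so the algorithm fails with probability at most $3e^{-t-2}\le e^{-t}$.

The bounds on queries and consulted players can be read off Lines 1--4, and no query depends on an earlier answer. If all densities are at most $K$, every unit has length at least $1/(KL)$. Then $N\le\lceil KL\rceil=O(nKk/\sigma^2)$.
\qed

\section{Lower bounds on queries and consulted players}\label{sc:lower}

\subsection{Instances for Theorem~\ref{th:lower}}\label{sc:inst}

We let the algorithm run on a simple profile, and then alter the valuations in places where it has not looked.

For an integer $m\ge 1$, the intervals $J_j=((j-1)/m,j/m]$, $1\le j\le m$, are called \emph{cells}. Let $J(z)$ be the cell containing $z\in(0,1]$. A valuation is \emph{flat} if it has a constant density on each cell.

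Given a flat $\mu$, a point $z$ and $0<\lambda<1$, the \emph{pinched} valuation $\mu^{z,\lambda}$ agrees with $\mu$ outside $J(z)$. Of the value of $J(z)$, a fraction $\lambda$ stays uniform on $J(z)$, and the rest is spread uniformly on the subinterval $z+\lambda(J(z)-z)$. If $A$ is a finite union of intervals and $z$ is not one of their endpoints, then
\begin{equation}\label{eq:limit}
\lim_{\lambda\to 0}\mu^{z,\lambda}(A)=\mu(A\setminus J(z))+\mu(J(z))\cdot\mathbf 1[z\in A].
\end{equation}

Each instance is built from three independent random objects: a flat \emph{base profile} $(\mu_p)$, a set of \emph{marked} players, and independent uniform points $z_p\in(0,1]$ for $p\in P$. The \emph{pinched profile} is obtained by replacing $\mu_p$ with $\mu_p^{z_p,\lambda}$ for every marked $p$. We use one instance for each part of the theorem.
\begin{itemize}
\item[(i)] $m=1$, so all base valuations are uniform. Players are marked independently with probability $2\eps$.
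\item[(ii)] Here we assume $\sigma\le 1/640$ and set $m:=\lfloor 1/(80\sigma)\rfloor$ and $\rho:=320\eps$, so that
\begin{equation}\label{eq:m}
m\ge 8,\qquad 80\sigma\le 1/m\le 160\sigma,\qquad \rho\le 1/2 .
\end{equation}
Each player $p$ independently has a uniformly random \emph{hole} $j_p\in\{1,\ldots,m\}$. The density of $\mu_p$ is $0$ on $J_{j_p}$ and $m/(m-1)$ elsewhere. Players are marked independently with probability $\rho$.
\item[(iii)] $m=1$, and exactly one player, chosen uniformly from $P_r$, is marked.
\end{itemize}

In instance (ii), the holes endanger portions that are spread unevenly over the cells, and the pinches endanger portions that are spread evenly. The base densities never exceed $1+O(\sigma)$, so consulting a player saves very little cake for the others.

\subsection{Proof of Theorem~\ref{th:lower}}

A \emph{run} consists of the random choices of the algorithm and the answers that it receives. It determines the output. The first lemma collects two standard facts, which we also use in Section~\ref{sc:cuts}.

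\begin{lm}\label{lm:basic}
\begin{itemize}
\item[(a)] Suppose that each valuation is determined by a random seed with finitely many values, and that the seeds are independent. Conditioned on a run, the seeds of the unconsulted players are independent and have their original distributions.
\item[(b)] If $v\ge 70$ and $Y$ is a sum of independent indicator variables with $E[Y]\ge 1.4v$, then $\Pr[Y>v]\ge 7/8$.
\end{itemize}
\end{lm}

\noindent
{\em Proof}:
(a) Fix the random choices of the algorithm. A vector of seeds produces a given sequence of answers if and only if each player's seed is consistent with that player's answers. This is a product condition that does not involve the unconsulted players.

(b) We have $E[Y]-v\ge\frac27E[Y]$, and the variance of $Y$ is at most $E[Y]$. By Chebyshev's inequality, $\Pr[Y\le v]\le 49/(4E[Y])\le 1/8$.
\qed\\

Consider the run on the base profile, which we call the \emph{base run}, and let $(C_p)$ be its output. A query to $p$ \emph{touches} the pair $(p,J)$ if the cell $J$ contains an endpoint of the queried interval or, for a cut query, the returned point. A query touches at most three pairs. Let $H$ be the event that the base run touches no pair $(p,J(z_p))$ with $p$ marked.

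Put $V_p:=\mu_p(C_p)$ if $p$ is unmarked. If $p$ is marked, let $V_p$ be the right-hand side of (\ref{eq:limit}) for $\mu=\mu_p$, $z=z_p$ and $A=C_p$. Call $p$ a \emph{loser} if $V_p<(1-\gamma)/n$.

\begin{lm}\label{lm:hide}
For an $(\eps,\gamma,t)$-algorithm,
\[
\Pr[H\mbox{ holds and there are more than }\eps n\mbox{ losers}]\le e^{-t}.
\]
Under the hypothesis of Theorem~\ref{th:lower}(iii), the probability that $H$ holds and $P_r$ contains a loser is also at most $e^{-t}$.
\end{lm}

\noindent
{\em Proof}:
Run the algorithm on the pinched profile with the same random choices. We claim that on $H$ it receives the same answers as in the base run. By induction, it suffices to consider a query of the base run to a marked player $p$ about an interval $[a,b]$.

Let $F$ and $F'$ be the distribution functions of $\mu_p$ and $\mu_p^{z_p,\lambda}$. They agree outside the interior of $J(z_p)$, and in particular at $a$ and $b$. This settles evaluation queries and cut queries without a solution. A cut query with $u=0$ returns $a$ in both runs. Any other cut query returns in the base run a point $x>a$ with $F(x)=F(a)+u$ and $F(y)<F(x)$ for all $y<x$. On $H$ we have $J(x)\ne J(z_p)$, so $F'=F$ at $x$ and on a left neighborhood of $x$. As $F'$ is monotone, $x$ is also the least solution for $F'$. This proves the claim.

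Thus on $H$ the output is $(C_p)$ for every $\lambda$. The points $z_p$ are independent of the base run, so almost surely none of them is an endpoint of a portion. By (\ref{eq:limit}), every loser is then a victim in the pinched profile for all sufficiently small $\lambda$. For each fixed $\lambda$ the algorithm fails with probability at most $e^{-t}$. Both assertions follow from Fatou's lemma along $\lambda=1/2,1/3,\ldots$.
\qed\\

The next lemma is the core of the proof.

\begin{lm}\label{lm:core}
Let $\eps n\ge 70$. In instance (ii), fix a base run that consults at most $n/20$ players. Conditioned on this run and on $H$, there are more than $\eps n$ losers with probability at least $7/8$.
\end{lm}

\noindent
{\em Proof}:
Given the run, $H$ is an intersection of independent events, one for each consulted $p$, stating that $p$ is unmarked or that $z_p$ avoids certain cells. Hence, under the conditioning, the marks are still independent and each has probability at most $\rho$. Moreover, by Lemma~\ref{lm:basic}(a), the holes, marks and points of the unconsulted players are independent and have their original distributions.

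Put $w_{p,j}:=n|C_p\cap J_j|$ and $W_p:=\sum_jw_{p,j}$. Define the \emph{surplus} of $p$ by
\[
\Delta_p:=W_p-(1-\gamma)(1-1/m).
\]
Since the base density off the hole is $m/(m-1)$, we have two criteria.
\begin{itemize}
\item[(L1)] An unmarked player $p$ is a loser if $w_{p,j_p}>\Delta_p$.
\item[(L2)] A marked player $p$ with $z_p\in J_j\setminus C_p$ and $j\ne j_p$ is a loser if $w_{p,j_p}+w_{p,j}>\Delta_p$.
\end{itemize}

Suppose first that more than $4\eps n$ players have negative surplus. By (L1), each of them is a loser if unmarked. The expected number of unmarked ones is at least $2\eps n$, and Lemma~\ref{lm:basic}(b) finishes this case.

Now suppose that at most $4\eps n$ players have negative surplus. From $\sum_pW_p\le n$ we get $\sum_p\Delta_p\le(\gamma+1/m)n$. Every surplus is at least $-1$. By (\ref{eq:m}), the nonnegative surpluses therefore add up to at most
\[
\left(\gamma+\frac1m+4\eps\right)n\le\frac{85}{80}\cdot\frac nm .
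\]
Hence at most $17n/20$ players have $\Delta_p>5/(4m)$. At most $4\eps n\le n/20$ players have negative surplus, and at most $n/20$ are consulted. So at least $n/20$ unconsulted players satisfy
\begin{equation}\label{eq:tight}
0\le\Delta_p\le\frac{5}{4m}.
\end{equation}
We show that each of them is a loser with probability at least $40\eps$.

\begin{itemize}
\item \emph{The portion is uneven: $w_{p,j}>\Delta_p$ for some $j$.} By (L1), $p$ is a loser if $p$ is unmarked and $j_p=j$. This has probability $(1-\rho)/m\ge 40\eps$.

\item \emph{The portion is even: $w_{p,j}\le\Delta_p$ for all $j$.} Then $\Delta_p\ge W_p/m$, and so
\[
(1-\gamma)(1-1/m)=W_p-\Delta_p\le(1-1/m)W_p .
\]
Thus $W_p\ge 1-\gamma\ge 15/16$. Call the cell $J_j$ \emph{heavy} if $w_{p,j}>\Delta_p/2$, and let $\phi$ be the fraction of heavy cells. By (\ref{eq:tight}),
\[
\frac{15}{16}\le W_p\le m\Delta_p\cdot\frac{1+\phi}{2}\le\frac58(1+\phi),
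\]
which gives $\phi\ge 1/2$. Also $W_p\le 1+\Delta_p\le 2$, so $|C_p|\le 2/n\le 1/8$. By (L2), $p$ is a loser if the hole is heavy, $p$ is marked, and $z_p$ lies in another heavy cell but outside $C_p$. This has probability at least
\[
\phi\,\rho\left(\phi-\frac1m-|C_p|\right)\ge\frac{\rho}{2}\left(\frac12-\frac18-\frac18\right)=40\eps .
\]
\end{itemize}
These events are independent for different players, and their expected number is at least $(n/20)\cdot 40\eps=2\eps n$. Lemma~\ref{lm:basic}(b) completes the proof.
\qed\\

\noindent
{\em Proof of Theorem~\ref{th:lower}}:
We first prove (i) and (ii) for $\eps n\ge 70$. We use $1-x\ge e^{-2x}$ for $0\le x\le 1/2$, and $(7/8)^2\ge e^{-1/2}\ge e^{-t/2}$.

\begin{itemize}
\item[(i)] Use instance (i), whose base and pinched valuations all have full support. Let $q$ be the expected number of players consulted in the base run, and assume $q\le n/64$, as otherwise we are done. With probability at least $7/8$, the run consults at most $8q\le n/8$ players. Fix such a run.

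The event $H$ says that no consulted player is marked, and it has probability at least $(1-2\eps)^{8q}\ge e^{-32\eps q}$. At most $n/8$ portions are longer than $8/n$, so at least $3n/4$ unconsulted players have $|C_p|\le 8/n$. Such a player is a loser if $p$ is marked and $z_p\notin C_p$. These events are independent of each other and of $H$, and their expected number is at least $\frac{3n}{4}\cdot 2\eps(1-8/n)\ge 1.4\eps n$. By Lemmas~\ref{lm:basic}(b) and~\ref{lm:hide},
\[
e^{-t}\ge(7/8)^2e^{-32\eps q}.
\]
Hence $q\ge t/(64\eps)$.

\item[(ii)] If $\sigma>1/640$, the claim follows from (i). Otherwise use instance (ii). Let $q$ be the expected number of queries in the base run, averaged also over the base profile, and assume $q\le n/160$. With probability at least $7/8$, the run makes at most $8q\le n/20$ queries. Fix such a run, and let $\tau_p$ be the number of cells $J$ such that it touches $(p,J)$. Then $\sum_p\tau_p\le 24q$, and by (\ref{eq:m}) the conditional probability of $H$ is
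\[
\prod_{p\in P}\left(1-\frac{\rho\tau_p}{m}\right)\ge\exp\left(-\frac{48\rho q}{m}\right)\ge\exp(-2^{22}\eps\sigma q).
\]
By Lemmas~\ref{lm:hide} and~\ref{lm:core},
\[
e^{-t}\ge(7/8)^2\exp(-2^{22}\eps\sigma q).
\]
Hence $q\ge 2^{-23}t/(\eps\sigma)$. On some base profile the expected number of queries is at least the average $q$.
\end{itemize}

If $\eps n<70$, the algorithm is also a $(70/n,\gamma,t)$-algorithm, and $70/n\le 1/4$. By the case of (i) just proved, it consults $\Omega(n)$ players in expectation. This gives both (i) and (ii).

\begin{itemize}
\item[(iii)] Assume $r\ge 1$ and use instance (iii). Let $q$ be the expected number of players consulted in the base run. The marked player $p$ is consulted with probability at most $q/r$. Since the portions are disjoint, $z_p\in C_p$ with probability at most $1/r$. If neither happens, then $H$ holds and $p$ is a loser. By Lemma~\ref{lm:hide}, $1-(q+1)/r\le 1/e$, which is the claim. \qed
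\end{itemize}

\noindent
{\em Proof of Corollary~\ref{cor:tight}}:
All lower bounds follow from Theorem~\ref{th:lower}. For the upper bounds in (a) and (b), use the cheaper of Theorem~\ref{th:upper} and Shah's algorithm~\cite{Shah}. When $\eps n<8$, the claimed bounds are of order $n$, and Shah's algorithm suffices.

For (c), if $t/\eps>n/8$, we consult everybody and use the algorithm of Even and Paz~\cite{EvenPaz}. Otherwise $\eps n\ge 8$, and we run {\sc ProbeAndDeal} with $r=0$, using $\mu_1$ in place of length. That is, player~1 evaluates each probed unit, $h$ is the least of these values, and the slices are bounded by the points $\mbox{\sc Cut}(C,1,i/N)$. All of this is allowed in the restricted model. As $\mu_1$ has full support, $x\mapsto\mu_1([0,x])$ is an increasing homeomorphism of $C$. After this change of coordinates, the procedure is exactly that of Theorem~\ref{th:upper}. It consults at most one additional player.
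\qed

\section{Lower bound on the number of intervals}\label{sc:cuts}

\subsection{Instances for Theorem~\ref{th:cuts}}

We take $c:=2^{-36}$ and put
\[
\pi:=\frac2K,\qquad\eta:=2067\beta,\qquad G:=\left\lfloor\frac{nK\ln(1/\eps)}{64\eta^2}\right\rfloor .
\]
Then $\pi\le 1/2$, $\eta\le 1/2$, and
\begin{equation}\label{eq:G}
G\ge\frac{nK\ln(1/\eps)}{128\eta^2}\ge\frac{nK\ln(1/\eps)}{2^{30}\beta^2}.
\end{equation}
Split $C$ into $G$ cells $J_1,\ldots,J_G$ of equal length. Each player \emph{likes} each cell independently with probability $\pi$. A player who likes at least $(1-\beta)\pi G$ cells is \emph{regular}, and has the valuation that is uniform on the liked cells. Its density is at most $1/((1-\beta)\pi)\le K$. Any other player has the uniform valuation on $C$. By Chebyshev's inequality and (\ref{eq:G}),
\begin{equation}\label{eq:reg}
\Pr[p\mbox{ is not regular}]\le\frac{1}{\beta^2\pi G}\le\frac{2^{29}}{n}\le\eps .
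\end{equation}
If a division has few intervals, a typical portion meets few cells, and its value fluctuates too much.

\subsection{Proof of Theorem~\ref{th:cuts}}

We need a lower bound on this fluctuation that holds however the portion is distributed over the cells. It follows from the standard fourth-moment and change-of-measure arguments.

\begin{lm}\label{lm:anti}
Let $\xi_1,\ldots,\xi_\ell$ be independent indicator variables with mean $\pi\in(0,1/2]$. Let $w_1,\ldots,w_\ell\ge 0$, $W=\sum_jw_j$ and $X=\sum_jw_j\xi_j$. Then
\begin{itemize}
\item[(a)] $\Pr[X\le\pi W]\ge 2^{-7}$, and
\item[(b)] $\Pr[X\le(1-\eta)\pi W]\ge 2^{-14}\exp(-2\eta^2\pi\ell)$ for $0\le\eta\le 1/2$.
\end{itemize}
\end{lm}

\noindent
{\em Proof}:
(a) Let $i=\lceil 1/\pi\rceil$. We may assume that $w_1\ge w_2\ge\cdots$ and, by adding zero weights, that $\ell\ge i$. With probability $(1-\pi)^i\ge 1/8$ we have $\xi_1=\cdots=\xi_i=0$. In that event,
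\[
X-\pi W\le Z-w_i,\qquad\mbox{where }Z:=\sum_{j>i}w_j(\xi_j-\pi).
\]
As $Z$ is independent of $\xi_1,\ldots,\xi_i$, it suffices to show $\Pr[Z\le w_i]\ge 1/16$.

Let $s=E[Z^2]$. The case $s=0$ is trivial. If $0<s\le w_i^2$, Cantelli's inequality gives $\Pr[Z>w_i]\le s/(s+w_i^2)\le 1/2$. If $s>w_i^2$, then $E[Z^4]\le 3s^2+w_i^2s\le 4s^2$, and H\"older's inequality gives $E[|Z|]^2\ge s^3/E[Z^4]\ge s/4$. Since $E[Z]=0$, the Cauchy--Schwarz inequality yields
\[
s\cdot\Pr[Z<0]\ge E[\max\{-Z,0\}]^2=\frac{E[|Z|]^2}{4}\ge\frac{s}{16}.
\]

(b) Let $A$ be the event in question, and let $\Pr'$ be the distribution in which the $\xi_j$ are independent with mean $(1-\eta)\pi$. By (a), $\Pr'[A]\ge 2^{-7}$. The likelihood ratio of $\Pr'$ to $\Pr$ has second moment
\[
\left(1+\frac{\eta^2\pi}{1-\pi}\right)^{\ell}\le\exp(2\eta^2\pi\ell)
\]
under $\Pr$. By the Cauchy--Schwarz inequality, $2^{-14}\le\Pr[A]\exp(2\eta^2\pi\ell)$.
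\qed\\

\noindent
{\em Proof of Theorem~\ref{th:cuts}}:
By (\ref{eq:G}), it suffices to show $T>G$. Suppose that $T\le G$, and fix any run of the algorithm on the random profile. By Lemma~\ref{lm:basic}(a), the sets of cells liked by the unconsulted players are independent and have their original distribution. We show that the expected number of unconsulted victims is at least $2\eps n$. By Lemma~\ref{lm:basic}(b), the algorithm then fails with probability at least $7/8$, which is a contradiction.

Put $w_{p,j}:=n|C_p\cap J_j|$ and $W_p:=\sum_jw_{p,j}$. Let $X_p$ be the sum of $w_{p,j}$ over the cells that $p$ likes. A regular player with $X_p\le(1-3\beta)\pi$ is a victim, because
\[
n\mu_p(C_p)\le\frac{X_p}{(1-\beta)\pi}\le\frac{1-3\beta}{1-\beta}<1-\beta\le 1-\gamma .
\]

Suppose first that at least $512\eps n$ unconsulted players have $W_p\le 1-3\beta$. By Lemma~\ref{lm:anti}(a) and (\ref{eq:reg}), each of them is a victim with probability at least $2^{-7}-\eps\ge 2^{-8}$, and we are done.

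Otherwise, the set $Q$ of unconsulted players with $W_p>1-3\beta$ has size at least $(1-513\beta)n$. Since $\sum_pW_p\le n$,
\[
\sum_{p\in Q}\bigl(W_p-(1-3\beta)\bigr)\le n-(1-513\beta)(1-3\beta)n\le 516\beta n .
\]
Hence at most $n/4$ players of $Q$ have $W_p>1+2064\beta$.

Let $\ell_p$ be the number of cells with $w_{p,j}>0$. Each cell boundary is interior to at most one output interval, so $\sum_p\ell_p\le T+G\le 2G$. Hence at most $n/4$ players have $\ell_p>8G/n$. This leaves at least $n/4$ players of $Q$ with $W_p\le 1+2064\beta$ and $\ell_p\le 8G/n$. For each of them,
\[
(1-\eta)W_p\le 1-3\beta\qquad\mbox{and}\qquad 2\eta^2\pi\ell_p\le\frac{32\eta^2G}{Kn}\le\frac12\ln\frac1\eps .
\]
By Lemma~\ref{lm:anti}(b) and (\ref{eq:reg}), each of them is a victim with probability at least $2^{-14}\sqrt\eps-\eps$. This is at least $8\eps$, since $\eps\le 2^{-36}$. The expected number of unconsulted victims is again at least $2\eps n$.
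\qed

\section{Summary}\label{sc:summary}

We determined the total query complexity of cake cutting with $\eps n$ victims when the endpoints of portions are unrestricted. It is $\Theta(\min\{n,t/\eps^2\})$ for exactly fair portions, and $\Theta(\min\{n,t/(\eps\sigma)\})$ in general. Whenever this is sublinear, one round of cut queries to $O(t/\eps)$ players attains it. The saving is paid for with finely divided portions, and Theorem~\ref{th:cuts} shows that any algorithm consulting so few players must pay in the same way.

Two questions remain. First, Corollary~\ref{cor:tight}(b) covers $r\le\eps n/8$ designated players, and we do not know the total query complexity when $r$ is much larger than the number of victims. Second, we do not know whether Theorem~\ref{th:cuts} is tight when $\sigma n\ll q\ll n$, that is, how many intervals can be saved by consulting more players than necessary.

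\end{document}
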